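# CaMA: Offline Reinforcement Learning under Partial Coverage Is Equivalent to PAC Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Pessimistic model-based methods for offline reinforcement learning (RL) compete with every policy that the data cover, and their sample size does not depend on a policy class. Their implementations, however, assume an oracle for conservative evaluation and a function class that approximates action values. We determine how much computation these assumptions conceal. The dynamics may be any unknown randomized circuit, and the offline distribution is arbitrary. Our main theorem states that one can compete in polynomial time with all covered policies of a given circuit size if and only if circuits are PAC learnable from noiseless examples. The reduction, calibrated mirror ascent (CaMA), needs no planning or pessimism oracle and no assumption on value functions or density ratios. We then show that the policy class cannot be removed for free. A polynomial-time algorithm whose sample size is independent of the comparator's size exists if $\mathsf{NP}\subseteq\mathsf{BPP}$, and only if $\mathsf{NP}\subseteq\mathsf{P/poly}$. One that competes with covered policies of unbounded size exists if and only if $\mathsf{PSPACE}=\mathsf{BPP}$.

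## 1 Introduction

Offline RL seeks a good policy from logged transitions, without further interaction. Logs rarely reach every part of the state space, so the usual goal is to compete with the policies whose occupancy measures the data cover. This condition is called partial coverage.

The statistics of the problem are well understood for model-based methods. Pessimism over a confidence set of models competes with all covered policies, at a sample size governed by the model class (Uehara and Sun, 2022; Wang et al., 2024). Hong et al. (2024) identified this unrestricted policy class as the main advantage of model-based methods, and designed the mirror ascent algorithm MoMA to exploit it efficiently. Their guarantee assumes an oracle that minimizes the value over the confidence set. It also contains an approximation error for action values and a mismatch coefficient against the initial distribution. They left the removal of the oracle open.

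The underlying question is whether offline RL under partial coverage is computationally harder than supervised learning. Existing reductions assume policy completeness (Kakade and Langford, 2002; Bagnell et al., 2003), pessimistic critic oracles (Xie et al., 2021; Li et al., 2026), or realizable density ratios and dual variables (Zhan et al., 2022; Ozdaglar et al., 2023). Statistical lower bounds show that such conditions cannot simply be dropped when the dynamics are unrestricted (Foster et al., 2022; Jia et al., 2024; Krishnamurthy et al., 2025; Liu et al., 2026).

We answer the question for the most general efficient classes: all models and all policies that circuits can compute. The answer depends on which resources may grow with the circuit size $L$ of the comparator.

| Task | Offline samples | Running time | Complexity |
|---|---|---|---|
| I | polynomial in $L$ | polynomial in $L$ | equivalent to PAC learning of circuits (Theorem 1) |
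| II | independent of $L$ | polynomial in $L$ | that of $\mathsf{NP}$, up to non-uniformity (Theorem 2) |
| III | independent of $L$ | independent of $L$ | that of $\mathsf{PSPACE}$ (Theorem 3) |

The first row is the main result. A learner for noiseless binary classification suffices for model estimation, pessimism and long-horizon planning, with exponentially many states and actions. If the behavior policy is itself a small circuit, the same learner also gives a sample size independent of $L$ (Corollary 1).

The proof has three ingredients. First, an efficient learner forces conditional probabilities of efficiently sampled variables to have small circuits. This supplies the realizability conditions that earlier work assumes. Second, we train a generative model whose next-bit predictions are calibrated against its own likelihood. It inherits the data's coverage of every efficient policy, even when the data distribution cannot be learned. Third, each ascent direction is fitted so that its size is independent of the critic's size. The iterates therefore grow additively over the rounds.

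These are reductions between problems, in the sense of completeness results. Circuits are not PAC learnable in the worst case if one-way functions exist, and we do not claim an unconditional efficient algorithm.

Section 2 gives the setting. Section 3 presents CaMA, and Section 4 implements its subroutines with a PAC learner. Section 5 states the theorems and Section 6 concludes. Comparisons with earlier work and all proofs are in the appendix.

## 2 Preliminaries

**Circuits.** A randomized circuit may read fair coins, and a real-valued circuit outputs a fixed-point number. An *autoregressive circuit* $g(\cdot\mid x)$ specifies a distribution on strings by computing the probability of each bit from $x$ and the preceding bits. Such a distribution can be sampled and evaluated exactly.

**Markov decision processes and offline RL.** A state is a pair $s=(x,z)$ of bit strings, and an action $a$ is a bit string. The *context* $x$ is drawn from an arbitrary distribution $D$ and stays fixed during an episode. It may be empty. A known randomized circuit generates the initial $z$ from $x$, which defines the initial distribution $\mu_0$. Algorithms may sample $\mu_0$ at unit cost. The reward $r(s,a)\in[0,1]$ is a known circuit.

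The discount factor is $\gamma=1-1/H$, where $H\ge2$ is a power of two. Let $d^\pi_P(s,a)=(1-\gamma)\sum_{h\ge0}\gamma^h\Pr(s_h=s,a_h=a)$ be the occupancy measure of $\pi$ under the dynamics $P$. Under the true dynamics $P^*$, the normalized value is
$$J(\pi)=\mathbb E_{d^\pi_{P^*}}[r]=(1-\gamma)V^\pi_{P^*}\in[0,1].$$
A *policy of size $L$* is a randomized circuit of size at most $L$ that maps a state and a memory register to an action and a new register.

**Partial coverage.** For the offline distribution $\rho$, put $C_\pi=\sup_{s,a}d^\pi_{P^*}(s,a)/\rho(s,a)$. Let $\Pi(C,L)$ be the set of policies of size $L$ with $C_\pi\le C$. The set $\Pi(C,\infty)$ contains all policies with $C_\pi\le C$.

**PAC learning.** We say that *circuits are PAC learnable* (Valiant, 1984) if a randomized algorithm does the following. It receives examples $(X,c(X))$, where $X\in\{0,1\}^\ell$ has an arbitrary distribution and $c$ is a Boolean circuit of size at most $\sigma$. In time $\mathrm{poly}(\ell,\sigma,1/\varepsilon,1/\beta)$ it outputs a circuit that, with probability at least $1-\beta$, has error at most $\varepsilon$. The output may be larger than $c$.

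## 3 Calibrated mirror ascent for offline RL

CaMA uses two supervised subroutines, constructed in Section 4. The routine $\mathsf{Fit}$ predicts a bounded label from an input. The routine $\mathsf{Density}_K$ returns an autoregressive model of a string given an input.

As in MoMA, estimation is separated from optimization. Estimation produces a model $\widehat P$, a synthetic state-action distribution $\nu$, and an indicator $u$ of the region where the model is trusted. Optimization runs over weights in
$$\mathcal W=\{w:\ 0\le w(s,a)\le K u(s,a)\},$$
where the measure $w\nu$ serves as a candidate occupancy measure.

**Algorithm 1 (CaMA).** Let $\tau$ be the largest power of two with $\tau\le\varepsilon/(23H)$, and $K$ the smallest power of two with $K\ge8C/\tau$. Put $\eta=\tau/(4H)$ and $T=4K^2/\tau^2$. Every call uses fresh samples.

1. *Model.* Obtain $\widehat P$ by running $\mathsf{Density}_1$ on the offline data to predict $z'$ from $(s,a)$.
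2. *Generator.* Obtain $q$ by running $\mathsf{Density}_K$ on the offline data to predict $(z,a)$ from $x$. Put $\nu(x,z,a)=D(x)q(z,a\mid x)$.
3. *Filter.* Obtain $p$ by running $\mathsf{Fit}$ on an equal mixture of $\rho$, labeled 1, and $\nu$, labeled 0. Put $u=\mathbf 1\{p\ge1/K\}$.
4. *Ascent.* Set $w_1=0$. For $t=1,\dots,T$, compute the critic $v_t$ of Section 3.1 and the update $w_{t+1}$ of Section 3.2.
5. *Output.* Put $\bar w=T^{-1}\sum_{t\le T}w_t$. Draw $(s,a)\sim\nu$ and $B\sim\mathrm{Bernoulli}(\bar w(s,a)/K)$, and run $\mathsf{Density}_1$ to predict $a$ from $(s,B)$. Return the policy $\widehat\pi$ obtained by fixing $B=1$.

Steps 4 and 5 use no offline transitions.

### 3.1 Policy evaluation: a conservative estimate of $J$

For a measure $m$ on state-action pairs, let $m_S$ be its state marginal and put $(Pm)(s')=\sum_{s,a}m(s,a)P(s'\mid s,a)$. The flow residual
$$R_P(m)=m_S-(1-\gamma)\mu_0-\gamma Pm$$
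vanishes for every occupancy measure under $P$. Following the linear programming approach of Ozdaglar et al. (2023), we control its $\ell_1$ norm, here through the concave objective
$$F(w)=\int rw\,d\nu-H\,\|R_{\widehat P}(w\nu)\|_1. \tag{1}$$

The critic estimates the sign of the residual. Draw $(s,a)\sim\nu$, $s'\sim\widehat P(\cdot\mid s,a)$ and $s_0\sim\mu_0$, all with the same context. Let $(S,Y)$ equal
$$\big(s,\,w_t(s,a)\big),\qquad \big(s',\,-\gamma w_t(s,a)\big),\qquad \big(s_0,\,-(1-\gamma)/2\big)$$
with probabilities $1/4$, $1/4$ and $1/2$. Then
$$R_{\widehat P}(w_t\nu)(s)=4\Pr(S=s)\,\mathbb E[Y\mid S=s]. \tag{2}$$
We run $\mathsf{Fit}$ to predict $Y$ from $S$, and let $v_t$ be the sign of the prediction.

### 3.2 Policy improvement: mirror ascent

Draw $(s,a)\sim\nu$ and $s'\sim\widehat P(\cdot\mid s,a)$. Run $\mathsf{Fit}$ with input $(s,a,w_t(s,a))$ and label
$$r(s,a)-Hv_t(s)+H\gamma v_t(s')\in[-2H,2H].$$
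Write $f_t(s,a)$ for the prediction. We take a pointwise step with the Euclidean mirror map:
$$w_{t+1}(s,a)=\mathrm{clip}_{[0,Ku(s,a)]}\big(w_t(s,a)+\eta f_t(s,a)\big). \tag{3}$$

The critic $v_t$ may be polynomially larger than $w_t$. A direction that approximated the gradient in mean square could be equally large, and the size bounds would then grow doubly exponentially in $T$. We only require $f_t$ to be accurate against $w^\dagger-w_t$, where $w^\dagger$ is a comparator's weight. The number $w_t(s,a)$ is part of the input, so the size of this test does not depend on $t$.

## 4 Implementation with a PAC learner

In this section we assume that circuits are PAC learnable.

### 4.1 Calibrated prediction

**Lemma 1.** *There is an algorithm $\mathsf{Fit}$ that takes $\sigma,\delta,\beta$ and samples of an arbitrary pair $(X,Y)\in\{0,1\}^\ell\times[0,1]$, and runs in time $\mathrm{poly}(\ell,\sigma,1/\delta,\log(1/\beta))$. It outputs a circuit $p$ whose values lie in $(0,1)$ and have $O(\log(2/\delta))$ bits. With probability at least $1-\beta$,*
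$$\big|\mathbb E\big[(Y-p(X))\,c(X,p(X))\big]\big|\le\delta \tag{4}$$
*for every $[-1,1]$-valued circuit $c$ of size at most $\sigma$.*

Condition (4) is a form of multicalibration (Hébert-Johnson et al., 2018; Dwork et al., 2021). The size bound on $p$ does not depend on how $(X,Y)$ was generated. Other label ranges are handled by rescaling.

The lemma also gives regression. Put $f^*=\mathbb E[Y\mid X]$. Suppose that $\mathbb E|f-f^*|\le\delta$ for some circuit $f$, and that the test $c=\mathrm{sign}(f-p)$ has size at most $\sigma$. Then
$$\mathbb E|f^*-p|\le\delta+\mathbb E[(f-p)c]\le2\delta+\mathbb E[(f^*-p)c]\le3\delta. \tag{5}$$

### 4.2 A generative model that inherits coverage

**Lemma 2.** *There is an algorithm $\mathsf{Density}_K$ that takes an integer $K\ge1$, parameters $\sigma,\delta,\beta$, and samples of an arbitrary pair $(X,Z)$ of strings of length at most $\ell$. It runs in time $\mathrm{poly}(\ell,\sigma,K,1/\delta,\log(1/\beta))$ and outputs an autoregressive circuit $q>0$. With probability at least $1-\beta$, the following hold.*

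*(a) For every autoregressive circuit $g$ of size at most $\sigma$,*
$$\mathbb E\left[\frac{g(Z\mid X)}{g(Z\mid X)+Kq(Z\mid X)}\right]\le\frac1{1+K}+\delta.$$

*(b) If $K=1$ and some such $g$ satisfies $\mathbb E\,\mathrm{TV}(g(\cdot\mid X),\mathrm{Law}(Z\mid X))\le\delta$, then $\mathbb E\,\mathrm{TV}(q(\cdot\mid X),\mathrm{Law}(Z\mid X))\le3\sqrt\delta$.*

For large $K$, part (a) says that every small model is dominated by $Kq$ on almost all of the data. This holds even if $q$ is far from the data distribution in total variation.

## 5 Theoretical analysis

**Assumption 1.**

(a) (Data generation.) The offline transitions are independent, with $(s,a)\sim\rho$ and $s'\sim P^*(\cdot\mid s,a)$. The distribution $\rho$ is arbitrary and unknown.

(b) (Realizability.) An unknown randomized circuit of size at most $M$ samples $P^*$. The known circuits and all string lengths are also bounded by $M$.

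An algorithm receives $M,H,C,L,\varepsilon$ and the known circuits. It *succeeds* if, on every instance satisfying Assumption 1, with probability at least $2/3$ it outputs a policy circuit $\widehat\pi$ such that
$$J(\pi^\dagger)-J(\widehat\pi)\le\varepsilon\qquad\text{for all }\pi^\dagger\in\Pi(C,L).$$
We consider three tasks.

- **Task I.** Succeed in time $\mathrm{poly}(M,H,C,1/\varepsilon,L)$.
- **Task II.** Solve Task I with $\mathrm{poly}(M,H,C,1/\varepsilon)$ offline transitions.
- **Task III.** Succeed for $L=\infty$ in time $\mathrm{poly}(M,H,C,1/\varepsilon)$.

**Theorem 1.** *Task I is solvable if and only if circuits are PAC learnable. In that case, Algorithm 1 solves it.*

The comparator need not be optimal or Markov, and no other policy needs to be covered. The guarantee has no approximation error and no mismatch coefficient against $\mu_0$. Coverage matters computationally as well as statistically. Without it, competing with all policies of size $L$ is $\mathsf{NP}$-hard even in a known model, since the rewarded action may be a satisfying assignment.

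**Corollary 1.** *Restrict to instances where $\rho$ is the occupancy measure of an unknown behavior policy of size $M$. Then Task II is solvable if and only if circuits are PAC learnable.*

For general data, removing $L$ from the sample size requires the power of $\mathsf{NP}$.

**Theorem 2.** *If $\mathsf{NP}\subseteq\mathsf{BPP}$, then Task II is solvable. If Task II is solvable, then $\mathsf{NP}\subseteq\mathsf{P/poly}$. The second statement holds already for known deterministic dynamics, $H=2$ and $C=1$.*

The hard instances have no model uncertainty. An efficient algorithm needs their offline data only to reduce computation.

**Theorem 3.** *Task III is solvable if and only if $\mathsf{PSPACE}=\mathsf{BPP}$. Hardness holds already with two actions, empty contexts, known samplers for $P^*$ and $\rho$, $\varepsilon=1/4$, and $C_\pi\le8$ for every policy $\pi$. With polynomial $C$, it also holds when $\rho$ is the occupancy measure of the uniformly random policy.*

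Unless $\mathsf{PSPACE}=\mathsf{MA}$, these instances do not even admit near-optimal policies of polynomial size. Enlarging a function class therefore cannot in general remove the approximation error at polynomial cost, even under full coverage.

## 6 Conclusion

For efficient models and efficient comparators, offline RL under partial coverage has the same polynomial-time complexity as noiseless supervised learning. Removing the policy class from the sample size raises the complexity to that of $\mathsf{NP}$. Removing it from the running time as well raises the complexity to that of $\mathsf{PSPACE}$.

Several questions remain. Our polynomials depend on the learner and are not optimized, so we do not obtain an $n^{-1/2}$ rate. The two directions of Theorem 2 differ by non-uniformity. Finally, the proof uses closure properties of general circuits, and it would be useful to know which smaller classes satisfy the same equivalence.

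# Appendix

## A Further discussions

### A.1 Comparisons with existing works: offline RL

Optimizing density ratios under flow constraints is not new. Zhan et al. (2022) and Ozdaglar et al. (2023) are the closest works, and both assume classes that contain a suitable ratio against $\rho$ and suitable dual functions. In our setting $\rho$ is arbitrary, so this ratio may have no small circuit. Lemma 2 replaces $\rho$ with a distribution against which every efficient covered policy has an efficient approximate ratio. The filter in Step 3 adapts the idea of abstention under covariate shift from Goldwasser et al. (2020).

Golowich et al. (2024) separate exploration from regression for a particular family of block MDPs. This is consistent with Theorem 1, where the data provide coverage and the learner handles all circuits.

### A.2 Comparisons with existing works: complexity theory

The use of inversion for prediction goes back to Impagliazzo and Levin (1990); see also Hirahara and Nanashima (2023). Lemma 3 below is a standard consequence of that idea. Lemma 1 combines amplification by repetition, a hybrid argument as in Kothari and Livni (2018), and the boosting procedure of Hébert-Johnson et al. (2018).

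Learning has been used to keep circuits small along a recursion by Trevisan and Vadhan (2007) and Fortnow and Klivans (2009). Their arguments rely on algebraic self-correction, which a general MDP lacks.

Planning without coverage is known to be $\mathsf{PSPACE}$-hard (Papadimitriou, 1985). Theorem 3 shows that the protocol of Shamir (1992) and Shen (1992) preserves this hardness under full coverage. Theorem 2 is an instance of computational sample complexity in the sense of Decatur et al. (1999).

## B Technical proofs

Write $\psi(s,a)=\mathrm{TV}(\widehat P(\cdot\mid s,a),P^*(\cdot\mid s,a))$ and $d^\dagger=d^{\pi^\dagger}_{P^*}$. Lemmas 3–5 are in Appendix C.

### B.1 Proof of Theorem 1

Assume first that circuits are PAC learnable. Here "polynomial" refers to $M,H,C,1/\varepsilon,L$. Algorithm 1 makes $2T+4$ subroutine calls. Give each a failure probability of $1/(3(2T+4))$, and work on the event that all succeed. The size parameter $\sigma$ of each call is the polynomial bound on the circuits used for it below. Fix any $\pi^\dagger\in\Pi(C,L)$.

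**The model is accurate on the trusted region.** Put $\delta=\tau/(5K^2)$. By Lemmas 3(b) and 2(b), Step 1 can achieve $\mathbb E_\rho\psi\le\delta$. By Lemma 4, some $[0,1]$-valued circuit $e$ of polynomial size satisfies $|e-\psi|\le\delta$ everywhere.

Run Step 3 with accuracy $\delta$. The test $1-u$ in (4) gives
$$\tfrac12\rho(u=0)=\mathbb E[Y(1-u)]\le \tfrac1K+\delta,\qquad\text{so}\qquad\rho(u=0)\le \tfrac4K. \tag{6}$$
The test $ue$ gives
$$\frac1{2K}\int ue\,d\nu\le\mathbb E[pue]\le\mathbb E[Yue]+\delta\le\tfrac12\mathbb E_\rho e+\delta\le2\delta.$$
Hence $\int u\psi\,d\nu\le4K\delta+\delta\le\tau/K$. It follows that
$$\|R_{\widehat P}(w\nu)-R_{P^*}(w\nu)\|_1\le2\int w\psi\,d\nu\le2\tau\qquad\text{for all }w\in\mathcal W. \tag{7}$$

**The comparator has an efficient weight.** Given $x$, run $\pi^\dagger$ in $P^*$ for a geometric number of steps, truncated at $O(H\log(1/\tau))$. This circuit has polynomial size and samples $d^\dagger(\cdot\mid x)$ within total variation $\tau/2$. By Lemma 3(b), some autoregressive circuit $g$ of polynomial size is within total variation $\tau$ of $d^\dagger(\cdot\mid x)$ for every $x$. Put $\tilde g(x,z,a)=D(x)g(z,a\mid x)$.

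Run Step 2 with accuracy $1/K$. Lemma 2(a) and Markov's inequality give $\rho(g>Kq)\le4/K$. Let $E=\{g>Kq\}\cup\{u=0\}$. By (6) and coverage,
$$\tilde g(E)\le d^\dagger(E)+\tau\le8C/K+\tau\le2\tau.$$
Let $w^\dagger$ be $u\min\{g/q,K\}$, rounded down to a multiple of $\tau$. Then $w^\dagger\in\mathcal W$, and its circuit size is bounded by a polynomial $\sigma^\dagger$. Before rounding, $w^\dagger\nu$ equals $\tilde g$ outside $E$ and lies between $0$ and $\tilde g$ on $E$. Therefore
$$\|w^\dagger\nu-d^\dagger\|_1\le\tau+\tilde g(E)+\|\tilde g-d^\dagger\|_1\le5\tau. \tag{8}$$
Since $R_{P^*}(d^\dagger)=0$, we have $\|R_{P^*}(w^\dagger\nu)\|_1\le10\tau$. Together with (7), this yields
$$F(w^\dagger)\ge J(\pi^\dagger)-5\tau-12H\tau\ge J(\pi^\dagger)-17H\tau. \tag{9}$$

**Policy evaluation.** The pair $(S,Y)$ in (2) is generated from its context by a circuit built from $q$, $\widehat P$, $w_t$ and the initial-state sampler. By Lemma 3(a) and (5), $\mathsf{Fit}$ can return a prediction $p_t$ with $\mathbb E|p_t(S)-\mathbb E[Y\mid S]|\le\tau/8$. Its running time is polynomial in the parameters and the size of $w_t$.

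For real $y,y'$ we have $|y|-y\,\mathrm{sign}(y')\le2|y-y'|$. Thus (2) gives
$$\langle v_t,R_{\widehat P}(w_t\nu)\rangle\ge\|R_{\widehat P}(w_t\nu)\|_1-\tau.$$
The affine function $F_t(w)=\int rw\,d\nu-H\langle v_t,R_{\widehat P}(w\nu)\rangle$ therefore satisfies
$$F_t\ge F,\qquad F_t(w_t)\le F(w_t)+H\tau. \tag{10}$$

**Policy improvement.** Let $A_t(s,a)$ be the conditional mean of the label in Section 3.2. Expanding the residual shows that
$$F_t(w^\dagger)-F_t(w_t)=\int A_t\,(w^\dagger-w_t)\,d\nu.$$
Run $\mathsf{Fit}$ with accuracy $\tau/(4K)$ after rescaling the label to $[0,1]$. All iterates take values on one dyadic grid with polynomially many points. The test $(w^\dagger-w_t)/K$ reads $w_t(s,a)$ from its input, so its size is $\sigma^\dagger$ plus a polynomial independent of $t$. By (4),
$$\int(A_t-f_t)(w^\dagger-w_t)\,d\nu\le H\tau. \tag{11}$$

At every $(s,a)$, the update (3) satisfies
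$$(w_{t+1}-w^\dagger)^2\le(w_t-w^\dagger)^2-2\eta f_t(w^\dagger-w_t)+4\eta^2H^2.$$
Summing over $t$ gives
$$\frac1T\sum_{t=1}^Tf_t(w^\dagger-w_t)\le\frac{K^2}{2\eta T}+2\eta H^2=H\tau. \tag{12}$$
Combining (10)–(12) with the concavity of $F$,
$$F(w^\dagger)\le\frac1T\sum_tF_t(w^\dagger)\le\frac1T\sum_tF(w_t)+3H\tau\le F(\bar w)+3H\tau. \tag{13}$$

**The output policy.** Put $m=\bar w\nu$, so that $m(s,a)=K\Pr(s,a,B=1)$ in Step 5. By Lemmas 3(b) and 2(b), that step can learn the law of $a$ given $(s,B)$ with mean total variation error at most $\tau/(2K)$. Then $\|m-m_S\widehat\pi\|_1\le\tau$. Lemma 5(a), (7), (13) and (9) give
$$J(\widehat\pi)\ge F(\bar w)-3H\tau\ge J(\pi^\dagger)-23H\tau\ge J(\pi^\dagger)-\varepsilon.$$
The subroutine guarantees are uniform over circuits, so this holds for all comparators simultaneously.

**Running time.** One polynomial bounds the sizes of all the $f_t$. The circuit for $w_{t+1}$ evaluates $w_t$ once and applies $f_t$ to the result. It does not contain $v_t$. Hence every $w_t$ has polynomial size, and so does every critic. The total time is polynomial.

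**The converse.** Suppose that Task I is solvable, and let $c$ be a target circuit with input distribution $D$. Take $H=2$. The first action leads to an absorbing winning state if it equals $c(x)$, and to an absorbing losing state otherwise. The reward is the indicator of the winning state. Thus $J(\pi)=\frac12\Pr(a_0=c(x))$.

Let the behavior policy choose its first action uniformly from $\{0,1\}$ and then play 0. Labeled examples suffice to simulate its data. The policy that plays $c(x)$ and then 0 has $C_\pi\le2$ and value $1/2$. With probability at least $2/3$, the output is therefore a randomized classifier with error at most $2\varepsilon$. Fixing its coins at random, repeating, and validating on fresh examples gives a PAC learner. ∎

### B.2 Proof of Corollary 1

The converse above uses a behavior policy of constant size, so only sufficiency needs proof. Now $\rho$ has context marginal $D$, and a small circuit samples $\rho(\cdot\mid x)$ to any inverse-polynomial accuracy. Use $\mathsf{Density}_1$ in Step 2 and set $u\equiv1$. With a number of transitions independent of $L$, we obtain
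$$\mathrm{TV}(\nu,\rho)\le\tau/(2K),\qquad\mathbb E_\rho\psi\le\tau/(2K).$$
Then $\int\psi\,d\nu\le\tau/K$, which gives (7). Define $\tilde g$ and $w^\dagger$ as before. Since $d^\dagger\le K\rho$,
$$\|(\tilde g-K\nu)_+\|_1\le\|(\tilde g-d^\dagger)_+\|_1+K\|(\rho-\nu)_+\|_1\le2\tau,$$
which gives (8). The rest of Section B.1 uses no offline transitions. ∎

### B.3 Proof of Theorem 2

**Sufficiency.** If $\mathsf{NP}\subseteq\mathsf{BPP}$, then circuits are PAC learnable (Blumer et al., 1987), and the polynomial hierarchy is contained in $\mathsf{BPP}$ (Zachos, 1988).

Put $\delta=\varepsilon/(14H^2C)$ and learn $\widehat P$ with $\mathbb E_\rho\psi\le\delta$. By Lemma 4, a circuit $e^*$ of size $\sigma=\mathrm{poly}(M,1/\delta)$ approximates $\psi$ within $\delta$ everywhere. Draw $\mathrm{poly}(\sigma,1/\delta)$ further transitions. With high probability, every $[0,1]$-valued circuit of size $\sigma$ has empirical mean within $\delta$ of its mean under $\rho$.

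Let $\mathcal E$ consist of those circuits whose empirical mean is at most $3\delta$. Then $e^*\in\mathcal E$, and $\mathbb E_\rho e\le4\delta$ for every $e\in\mathcal E$. Define
$$\Gamma(\pi)=\min_{e\in\mathcal E}\mathbb E_{d^\pi_{\widehat P}}[r-He].$$
By Lemma 5(b), every policy satisfies $J(\pi)\ge\Gamma(\pi)-H\delta$. If $C_{\pi^\dagger}\le C$, the same lemma gives $\mathrm{TV}(d^\dagger,d^{\pi^\dagger}_{\widehat P})\le HC\delta$. Hence
$$\Gamma(\pi^\dagger)\ge J(\pi^\dagger)-4HC\delta-(H+1)HC\delta\ge J(\pi^\dagger)-6H^2C\delta.$$
For every $\pi$ and every $\pi^\dagger\in\Pi(C,\infty)$, we conclude that
$$J(\pi^\dagger)-J(\pi)\le\Gamma(\pi^\dagger)-\Gamma(\pi)+\varepsilon/2. \tag{14}$$

It remains to maximize $\Gamma$ within $\varepsilon/4$ over policies of size $L$. As in Ng and Jordan (2000), draw and fix polynomially many contexts and coin strings for truncated rollouts in $\widehat P$. By Hoeffding's inequality and a union bound, the estimates are accurate within $\varepsilon/8$ for all pairs $(\pi,e)$. The empirical max-min problem is a search problem in the polynomial hierarchy, so it can be solved in randomized polynomial time. The number of offline transitions does not depend on $L$.

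**Necessity.** Use the MDP from the converse in Section B.1, with a Boolean formula of length $k$ as the context. The first action is now an assignment, and it wins if it satisfies the formula. These dynamics are known and have size $\mathrm{poly}(k)$. Let $n=\mathrm{poly}(k)$ bound the number of transitions used by a Task II algorithm for $H=2$, $C=1$ and $\varepsilon=1/8$.

Fix any distribution $\mathcal Q$ on satisfiable formulas of length $k$. Draw $x_1,\dots,x_{4n}$ independently from $\mathcal Q$, and let $D$ be uniform on this list. Let $\pi^\dagger$ look up the lexicographically first satisfying assignment and then play 0. Its size is $L=\mathrm{poly}(k)$. Put $\rho=d^\dagger$. Each transition can be generated by drawing a uniform index and using the assignment for that index alone.

Run the algorithm, and then run its output on $x_j$ for an independent uniform index $j$. A satisfying assignment is found with probability at least $\frac23\cdot\frac34=\frac12$. The index $j$ is among the $n$ data indices with probability at most $1/4$. So, with probability at least $1/4$, the procedure solves $x_j$ and $j$ is not a data index.

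By averaging, fix the indices, all coins and all list entries except $x_j$ so that this bound is preserved. Hard-wire the assignments for the data indices. The result is a circuit of size $\mathrm{poly}(k)$ that solves $x_j\sim\mathcal Q$ with probability at least $1/4$.

Apply this repeatedly, taking $\mathcal Q$ uniform on the satisfiable formulas not yet solved. After $O(k)$ repetitions none remain. Running all these circuits and checking their outputs decides satisfiability. ∎

### B.4 Proof of Theorem 3

**Sufficiency.** Assume $\mathsf{PSPACE}=\mathsf{BPP}$, and construct $\mathcal E$ and $\Gamma$ as above. We claim that some policy of size $L_0=\mathrm{poly}(M,H,C,1/\varepsilon)$ attains $\sup_\pi\Gamma(\pi)$ within $\varepsilon/4$. Given the claim, (14) shows that the preceding algorithm, run with $L=L_0$, solves Task III.

Let a player choosing $e\in\mathcal E$ run multiplicative weights against policies that are $\varepsilon/8$-best responses. After $O(H^2\varepsilon^{-2}\log(2|\mathcal E|))$ rounds, the uniform mixture of the responses attains $\sup_\pi\Gamma(\pi)$ within $\varepsilon/4$ (Freund and Schapire, 1999).

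By Hoeffding's inequality and a union bound, each mixed penalty is within $\varepsilon/(32H)$, at every $(s,a)$, of an average of polynomially many members of $\mathcal E$. For the resulting reward, an optimal policy in $\widehat P$ with horizon $O(H\log(H/\varepsilon))$ is an $\varepsilon/8$-best response. Its actions can be computed for every context by depth-first recursion in polynomial space. Since $\mathsf{PSPACE}=\mathsf{BPP}\subseteq\mathsf{P/poly}$, it has a circuit of polynomial size. So does the mixture, which stores its choice of component in memory. This proves the claim.

**Necessity.** Take a quantified Boolean formula with $k$ variables and a CNF matrix. We may assume that each variable occurs at most three times. To arrange this, replace its occurrences with new innermost existential variables, tied to it by a cycle of implications.

Put $I=k(k+1)$, and let $\mathbb F$ be a field of size $Q=2^b\in[30I,60I]$. Arithmetize the matrix, and linearize all variables before eliminating each quantifier (Shen, 1992). This gives polynomials $\phi_0,\dots,\phi_I$ on $\mathbb F^k$ with the following properties.

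- Each has degree at most three in every variable.
- The polynomial $\phi_I$ is efficiently computable, and $\phi_0$ is the constant truth value of the formula.
- For each $i<I$ there is a coordinate $j=j(i)$ such that $\phi_i(y)$ is a specified one of
$$\alpha_0\alpha_1,\qquad1-(1-\alpha_0)(1-\alpha_1),\qquad(1-y_j)\alpha_0+y_j\alpha_1, \tag{15}$$
where $\alpha_\xi$ is the value of $\phi_{i+1}$ at $y$ with coordinate $j$ replaced by $\xi$.

The MDP maintains a claim $(i,y,\lambda)$, asserting that $\phi_i(y)=\lambda$. It starts at $(0,y,1)$ with $y$ uniform. In round $i$, the policy uses $4b$ binary actions to write a polynomial $\chi$ of degree at most three. The state records the bits written so far.

The MDP checks that (15), evaluated at $\alpha_0=\chi(0)$ and $\alpha_1=\chi(1)$, equals $\lambda$. If the check fails, it moves to an absorbing losing state. Otherwise it draws $\xi$ uniformly from $\mathbb F$, sets $y_j=\xi$ and $\lambda=\chi(\xi)$, and increments $i$. At $i=I$ it checks the claim directly, moving to an absorbing winning state if the claim holds and to the losing state otherwise. The reward is the indicator of the winning state.

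Write a nonabsorbing state as $(y,\omega)$, where $\omega$ encodes $i$, $\lambda$ and the partial message. There are $W=\mathrm{poly}(k)$ codes, where $W$ is a power of two and invalid codes lead to the losing state. Choose a polynomially bounded $H\ge\max\{W,10(4bI+1)\}$.

If the formula is true, sending the true restrictions of the $\phi_{i+1}$ gives value $\gamma^{4bI+1}\ge0.9$. If a claim is false, any $\chi$ that passes the check differs from the true restriction. The next claim is then true with probability at most $3/Q$. So if the formula is false, every policy has value at most $3I/Q\le0.1$.

Let $\rho$ choose the action uniformly. Let it choose each absorbing state with probability $1/4$, and a uniform pair $(y,\omega)$ otherwise. At the absorbing states every density ratio is at most 8.

A nonabsorbing state is visited at most once. If the environment's coins are drawn in advance, the vector $y$ for each round is uniform and unaffected by the policy. Thus every $\pi$ satisfies
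$$d^\pi_{P^*}(y,\omega,a)\le\frac1{HQ^k}\le\frac4{4WQ^k}=4\rho(y,\omega,a).$$
Hence $C_\pi\le8$ for all $\pi$.

We can generate the data ourselves, run a Task III algorithm with $\varepsilon=1/4$, and estimate the value of its output by simulation. Repeating this a constant number of times decides the formula in $\mathsf{BPP}$. If near-optimal policies of polynomial size always existed, they would be certificates checkable by simulation, giving $\mathsf{PSPACE}=\mathsf{MA}$.

For the last statement, add a new initial state. Action 0 starts the protocol. Action 1 moves with probability $1/2$ to the losing state, and otherwise to a state drawn from the state marginal of the $\rho$ above.

Any policy still visits each protocol state with probability at most $Q^{-k}$. At time 1, the uniform policy visits each protocol state-action pair with probability at least $1/(16WQ^k)$, and each absorbing state with probability at least $1/16$. Its occupancy measure therefore covers all policies with $C=O(W)$. The optimal value is at least $0.8$ for true formulas and at most $1/2$ for false ones, so accuracy $1/4$ again decides the formula. ∎

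## C Supporting lemmas

### C.1 Proof of Lemma 1

Replace $Y$ with a Bernoulli variable of the same conditional mean. We maintain a $[0,1]$-valued circuit $\bar p$, initially zero. Let $p$ round $\bar p$ to the nearest cell midpoint of a dyadic grid with mesh in $(\delta/2,\delta]$. Then $p\in(0,1)$ and $|p-\bar p|\le\delta/2$.

Put $U=(X,p(X))$. Call $(U,Y)$ a *real pair*, and call $(U,Y')$ with $Y'\sim\mathrm{Bernoulli}(\bar p(X))$ a *simulated pair*. Suppose that (4) fails for a circuit $c$. Then the means of the statistic $y\,c(U)$ on real and simulated pairs differ by more than $\delta/2$.

Form a classification example as follows. Draw a fair label $B$. The input consists of $k$ independent real pairs if $B=1$, and $k$ independent simulated pairs if $B=0$. Compare the average of the statistic with the midpoint of its two means. This defines a Boolean circuit $c^*$ of size $\mathrm{poly}(k,\sigma)$, and Hoeffding's inequality gives
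$$\Pr(c^*\ne B)\le e^{-k\delta^2/32}.$$

Run the PAC learner with error and failure probability $1/8$. Its sample size $N$ is polynomial in $k,\ell,\sigma,1/\delta$. We can therefore choose a power of two $k=\mathrm{poly}(\ell,\sigma,1/\delta)$ with $Ne^{-k\delta^2/32}\le1/8$. Except with probability $1/8$, every training label agrees with $c^*$. So, with probability at least $3/4$, the learner returns $h$ with $\Pr(h\ne B)\le1/4$. Equivalently,
$$\mathbb E[h\mid B=1]-\mathbb E[h\mid B=0]\ge1/2.$$

Choose a uniform position $j\le k$. Fix independent real pairs before it and independent simulated pairs after it, and put
$$\Delta(X)=h(\dots,(U,1),\dots)-h(\dots,(U,0),\dots)\in\{-1,0,1\}.$$
Telescoping over $j$ shows that the correlation $\mathbb E[(Y-\bar p)\Delta]$, averaged over these choices, is at least $1/(2k)$. Since it is at most 1, it is at least $1/(4k)$ with probability at least $1/(4k)$.

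Repeat the whole trial $O(k\log(k/\beta))$ times. Estimate each correlation within $1/(16k)$ on fresh samples, and accept a candidate whose estimate is at least $3/(16k)$. If none is accepted, output $p$. Otherwise replace $\bar p$ with $\mathrm{clip}_{[0,1]}(\bar p+\Delta/(8k))$ and start a new round. With failure probability at most $\beta/(64k^2+1)$ per round, a candidate is accepted whenever (4) fails, and any accepted candidate has correlation at least $1/(8k)$.

Each such update lowers $\mathbb E(Y-\bar p)^2$ by at least $1/(64k^2)$, so we may stop after $64k^2+1$ rounds. An update reuses the computed value of $\bar p$ and adds polynomially many gates. The final size and running time are therefore polynomial. ∎

### C.2 Proof of Lemma 2

We suppress the conditioning on $X$ and write $q(\zeta)$ and $g(\zeta)$ for the probabilities of a prefix $\zeta$. Construct $q$ one bit at a time. At stage $i$, run $\mathsf{Fit}$ with input $(X,Z_{<i},q(Z_{<i}))$, label $Z_i$, accuracy $\delta/(2\ell)$ and failure probability $\beta/\ell$. Use its prediction $p$ as the probability that the next bit is 1.

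The number $q(Z_{<i})$ has $O(\ell\log(2\ell/\delta))$ bits. It is computed incrementally, so the circuit sizes add over the stages.

(a) Put $\Phi(t)=t/(t+K)$ and $\varphi(\zeta)=\Phi(g(\zeta)/q(\zeta))$. For $\zeta=Z_{<i}$,
$$\varphi(\zeta Z_i)=p\,\varphi(\zeta1)+(1-p)\varphi(\zeta0)+(Z_i-p)\big(\varphi(\zeta1)-\varphi(\zeta0)\big).$$
We have $q(\zeta1)=p\,q(\zeta)$ and $q(\zeta0)=(1-p)q(\zeta)$. Since $\Phi$ is concave, the first two terms sum to at most
$$\Phi\left(\frac{g(\zeta1)+g(\zeta0)}{q(\zeta)}\right)=\varphi(\zeta).$$

The difference $\varphi(\zeta1)-\varphi(\zeta0)$ lies in $[-1,1]$. A circuit of size $\mathrm{poly}(\sigma,\ell,\log K,\log(1/\delta))$ computes it within $\delta/(2\ell)$ from $X,\zeta,q(\zeta)$ and $p$. This circuit contains $g$ but does not contain $q$. Use its size bound in the call to $\mathsf{Fit}$. By (4), the last term then has mean at most $\delta/\ell$. Summing over $i$ proves (a), because $\varphi$ equals $1/(1+K)$ at the empty prefix.

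(b) For each $X$, expansion and the Cauchy–Schwarz inequality give
$$\sum_z\frac{g(z)^2}{g(z)+q(z)}=\frac12+\frac14\sum_z\frac{(g(z)-q(z))^2}{g(z)+q(z)}\ge\frac12+\frac12\mathrm{TV}(g,q)^2.$$
By (a) and the hypothesis on $g$, the left side has mean at most $1/2+2\delta$. Thus $\mathbb E\,\mathrm{TV}(g,q)\le2\sqrt\delta$, and the triangle inequality finishes the proof. ∎

### C.3 Small circuits for conditional probabilities

We use the following known result.

**Theorem 4** (Goldreich et al., 1986; Impagliazzo and Luby, 1989; Håstad et al., 1999). *If circuits are PAC learnable, there is a randomized algorithm $\mathsf{Inv}$ with the following property. For every circuit $G$ and every $\delta\in(0,1)$, it runs in time $\mathrm{poly}(|G|,1/\delta)$, and for a uniform input $\xi$,*
$$\mathrm{TV}\Big(\big(\xi,G(\xi)\big),\ \big(\mathsf{Inv}(G,G(\xi),\delta),G(\xi)\big)\Big)\le\delta.$$

A PAC learner breaks every candidate pseudorandom function, and the cited reductions turn this into a sampler of preimages. The version with $G$ as an auxiliary input is treated by Ostrovsky and Wigderson (1993) and Applebaum et al. (2008). Algorithm 1 never runs $\mathsf{Inv}$. It is used only to show that certain small circuits exist.

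**Lemma 3.** *Assume that circuits are PAC learnable. Let a randomized circuit $G$ map $x$ to $(Y,Z)$, where $Y$ may be empty.*

*(a) If $Z\in[0,1]$, there is a circuit $f$ of size $\mathrm{poly}(|G|,1/\delta)$ with $\mathbb E|f(x,Y)-\mathbb E[Z\mid x,Y]|\le\delta$ for every $x$.*

*(b) If $Z$ is a string, there is an autoregressive circuit $g$ of size $\mathrm{poly}(|G|,1/\delta)$ with $\mathbb E\,\mathrm{TV}(g(\cdot\mid x,Y),\mathrm{Law}(Z\mid x,Y))\le\delta$ for every $x$.*

*Proof.* (a) For fixed $x$, apply Theorem 4 with accuracy $\delta/2$ to the map from the coins of $G$ to $Y$. Given $(x,y)$, recover coins with $\mathsf{Inv}$ and compute the corresponding $Z$. Let $f_0(x,y)$ be the mean of the result. The two joint laws in Theorem 4 have the same $Y$ marginal, so $\mathbb E|f_0(x,Y)-\mathbb E[Z\mid x,Y]|\le\delta/2$.

By Hoeffding's inequality and a union bound over all $(x,y)$, some fixed list of $\mathrm{poly}(|G|,1/\delta)$ coin strings for $\mathsf{Inv}$ gives an average within $\delta/2$ of $f_0$ everywhere. Hard-wire this list.

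(b) Let $Z$ have $\ell$ bits. Apply (a) with accuracy $\delta/\ell$ to each bit, conditioning on $Y$ and the preceding bits. Couple the true and approximate strings until they first differ. The probability that they ever differ is at most $\delta$. ∎

**Lemma 4.** *Assume that circuits are PAC learnable, and let $\widehat P>0$ be autoregressive. There is a $[0,1]$-valued circuit $e$ of size $\mathrm{poly}(M,|\widehat P|,1/\delta)$ with $|e-\psi|\le\delta$ everywhere.*

*Proof.* By Lemma 3(b), an autoregressive circuit $\widetilde P$ is within total variation $\delta/2$ of $P^*$ at every $(s,a)$. At each such pair,
$$\mathrm{TV}(\widehat P,\widetilde P)=\mathbb E_{z'\sim\widehat P}\big(1-\widetilde P(z')/\widehat P(z')\big)_+.$$
The integrand is efficiently computable and lies in $[0,1]$. As in Lemma 3(a), a fixed polynomial list of coin strings approximates the expectation within $\delta/2$ at all $(s,a)$. ∎

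### C.4 Stability of occupancy measures

**Lemma 5.** *(a) For a nonnegative measure $m$ and a stationary Markov policy $\pi$, write $(m_S\pi)(s,a)=m_S(s)\pi(a\mid s)$. Then*
$$\|m-d^\pi_P\|_1\le H\big(\|R_P(m)\|_1+\|m-m_S\pi\|_1\big).$$

*(b) For every policy $\pi$ and either $P\in\{P^*,\widehat P\}$, we have $\mathrm{TV}(d^\pi_{P^*},d^\pi_{\widehat P})\le H\,\mathbb E_{d^\pi_P}\psi$.*

*Proof.* (a) Put $d=d^\pi_P$. We have
$$m-d=(m-m_S\pi)+(m_S-d_S)\pi,\qquad m_S-d_S=R_P(m)+\gamma P(m-d).$$
Hence $\|m-d\|_1\le\|m-m_S\pi\|_1+\|R_P(m)\|_1+\gamma\|m-d\|_1$. Rearranging gives the claim.

(b) Couple the two trajectories until a transition differs. They separate by time $h$ with probability at most $\sum_{i<h}\mathbb E_{P,\pi}\psi(s_i,a_i)$. Multiplying by $(1-\gamma)\gamma^h$ and summing over $h$ gives
$$\mathrm{TV}(d^\pi_{P^*},d^\pi_{\widehat P})\le\sum_{i\ge0}\gamma^{i+1}\mathbb E_{P,\pi}\psi(s_i,a_i)\le H\,\mathbb E_{d^\pi_P}\psi.\qquad∎$$
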